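# Decision Making under Any Exponential Family: A Distribution-Free Cramér Bound and Ambiguity Sets with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based distributionally robust optimisation certifies a decision when its ambiguity set contains the data-generating process (DGP). The tolerance level that achieves this depends on the unknown DGP. On a finite sample space, the method of types supplies a tolerance level that is valid in finite samples and has the best possible exponent. We extend this guarantee to every exponential family by proving a theorem about arbitrary distributions. We construct a weighted mean $\hat m$ of $N\ge Ck$ i.i.d. vectors in $\mathbb R^k$ such that, for every distribution and every $\epsilon>0$,

$$\Pr\big(I(\hat m)>\epsilon\big)\le N^{Ck}e^{-(N-Ck)\epsilon}.$$

Here $I$ is the Cramér transform of the distribution and $C$ is an absolute constant. The sample mean satisfies no such bound. For any exponential family with $k$ sufficient statistics, we obtain a Kullback–Leibler ambiguity set with coverage $1-\delta$ and tolerance level $(t+O(k\ln(k+t)))/n$, where $t=\ln(1/\delta)\le n$. The leading constant is optimal, and so is the order of the second term when $k\ge3$ and $t\ge k^2$. A variant of the estimator, with $k\ln k$ in place of $k$, is computable in randomised polynomial time.

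## 1 Introduction

A decision maker who fits a model to data and minimises the fitted risk tends to underestimate the risk of the chosen decision. Distributionally Robust Optimisation (DRO) instead minimises the largest risk over an ambiguity set. If the set contains the DGP, the worst-case risk bounds the true risk of all decisions at once.

Dellaporta et al. (2025) built Bayesian Ambiguity Sets (BAS) for conjugate exponential families and derived tractable duals. They also identified the tolerance level at which a BAS contains the DGP. That level is a function of the DGP, so they suggest approximating it or tuning it by cross-validation. This leaves a basic question open. *Is there an ambiguity set with a known tolerance level that is valid in finite samples for every exponential family and is no more conservative than necessary?*

For finite sample spaces, Van Parys et al. (2021) gave a positive answer. The distributions $\mathbb P$ whose divergence $d_{\rm KL}(\hat{\mathbb P}_n\Vert\mathbb P)$ from the empirical distribution is at most $\epsilon$ include the DGP, except with probability

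$$(n+1)^{|\Xi|}e^{-n\epsilon}.\tag{1}$$

No less conservative method has the same exponent. Bound (1) is proved by counting the possible values of the sufficient statistic. For general exponential families this count is infinite, and the corresponding bound for the maximum likelihood estimator is false.

We show that a bound of the form (1) holds in full generality once a few observations are down-weighted. Our contributions are:

1. We define the *anchored mean*, which gives equal weight to all but $O(k)$ observations. It satisfies Cramér's large-deviation upper bound, with a polynomial prefactor, for **every** distribution on $\mathbb R^k$ (Theorem 3.2). It uses neither a model nor a confidence level.
2. We use it to build *Cramér Ambiguity Sets* (CAS). Their tolerance level is explicit and depends only on $n$, $k$ and $\delta$ (Corollary 3.3). For exponential families they give risk certificates and regret bounds without regularity conditions (Corollary 3.5).
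3. We give matching lower bounds on the exponent and, at high confidence, on the order of the second term (Section 3.5). We also show that no choice of tolerance level gives BAS or likelihood-ratio sets a comparable guarantee (Proposition 2.1).

## 2 Background

We observe $\xi_1,\dots,\xi_n$ i.i.d. from $\mathbb P^\star$ on a measurable space $\Xi$. A decision $x\in\mathcal X$ has cost $f_x(\xi)$. The worst-case risk over an ambiguity set $\mathcal A$ is $\mathcal R_{\mathcal A}(f_x)\triangleq\sup_{\mathbb P\in\mathcal A}\mathbb E_{\mathbb P}f_x$.

Fix a measurable statistic $s:\Xi\to\mathbb R^k$ and write $d\triangleq k+1$. An exponential family has densities $p_\eta=\exp(\eta^\top s-A(\eta))$ with respect to a $\sigma$-finite measure, for $\eta\in\Omega\triangleq\{A<\infty\}$. We make no other assumption on it. The letter $C$ denotes absolute constants.

The Cramér transform of a random vector $u\in\mathbb R^k$ is

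$$I(m)\triangleq\sup_{\theta\in\mathbb R^k}\big\{\theta^\top m-\ln\mathbb E e^{\theta^\top u}\big\}.$$

We write $I_{\mathbb P}$ when $u=s(\xi)$ with $\xi\sim\mathbb P$. In an exponential family,

$$I_{\mathbb P_\eta}(m)=\sup_{\eta'\in\Omega}\{\eta'^\top m-A(\eta')\}-\{\eta^\top m-A(\eta)\}.\tag{2}$$

This equals $d_{\rm KL}(\mathbb P_{\eta'}\Vert\mathbb P_\eta)$ if $m=\mathbb E_{\mathbb P_{\eta'}}s$. At the sample mean $\bar s$, the quantity $nI_{\mathbb P_\eta}(\bar s)$ is the log-likelihood ratio statistic.

For $k=1$, two Chernoff bounds give $\Pr(I_{\mathbb P^\star}(\bar s)>\epsilon)\le2e^{-n\epsilon}$. Higher dimensions behave differently, as a simple model of intermittent demand shows.

**Proposition 2.1.** *Consider the exponential family $(1-p)\delta_0+p\,\mathcal N(\mu,\sigma^2)$, with $s(\xi)=(\mathbf 1_{\xi\ne0},\xi,\xi^2)$, and let $n\ge2$.*

*(i) If $p=1/n$, then $I_{\mathbb P^\star}(\bar s)=\infty$ with probability at least $1/e$.*

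*(ii) Let the distribution $\hat{\mathbb Q}$ and the number $\hat\epsilon<\infty$ be any functions of the data. The infimum over the family of $\Pr(d_{\rm KL}(\mathbb P^\star\Vert\hat{\mathbb Q})\le\hat\epsilon)$ is zero.*

The proof is in Appendix A.1. Both BAS formulations are contained in a ball of the kind in (ii), centred at the posterior predictive. Their worst-case coverage is therefore zero, whatever the prior and however the tolerance level is tuned. Reversing the arguments of the divergence and centring at the maximum likelihood estimator does not help, by (i).

Other Bayesian formulations (Gupta, 2019; Shapiro et al., 2023) offer posterior or asymptotic guarantees. Iyengar et al. (2023) analyse parametric DRO given an error bound for the fitted model. Sutter et al. (2024) prove that level sets of a large-deviation rate function are the least conservative ambiguity sets for a given exponent. Their guarantee is asymptotic, with the DGP held fixed.

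Several finite-sample results are closer to ours. The confidence sets of Wasserman et al. (2020) and Chowdhury et al. (2023) are valid for general exponential families. Their size depends on a pilot estimator or on an information-gain term specific to the family and parameter. Le Priol et al. (2021) highlight the lack of general non-asymptotic Kullback–Leibler (KL) bounds. The $\rho$-estimator of Baraud and Birgé (2018) achieves a constant multiple of $(k\ln(en/k)+\ln(1/\delta))/n$ in squared Hellinger distance, which is weaker than KL; see also Compton and Li (2026). Chardon et al. (2026) obtain a likelihood-ratio bound of this order for logistic regression, uniformly over designs. Sub-Gaussian mean estimators (Lugosi and Mendelson, 2019) control a norm through the covariance, which does not control $I$. We know of no earlier bound on $I$ that holds uniformly over all distributions on $\mathbb R^k$ for general $k$.

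## 3 Cramér Ambiguity Sets

We seek a weighted mean that can be located using a few observations and a short message, and that is also an average of the *other* observations. A union bound over messages then replaces the count of types. This is a sample compression argument in the sense of Littlestone and Warmuth (1986). The difficulty is that the data may occupy arbitrarily different scales in arbitrary directions, while the length of the message must not depend on those scales.

### 3.1 The Anchored Mean

Let $q$ be either $2000$ or $\lceil192\ln(6d)\rceil$, and put $K\triangleq qd$. The input is $u_1,\dots,u_N\in\mathbb R^k$ with $N\ge2K$. Set $z_i\triangleq(1,u_i)\in\mathbb R^d$. We identify a set of indices with the corresponding vectors.

**Step 1 (discard thin directions).** Start with $E=\{1,\dots,N\}$. While $\operatorname{span}(E)$ has a subspace $U$ such that fewer than $q\operatorname{codim}U$ points of $E$ lie outside $U$, delete those points from $E$. Let $r$ be the dimension of the final span, and work within it.

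**Step 2 (cap the leverages).** Start with weights $a_i=1$. Throughout, write $y_i\triangleq a_iz_i$ and $M\triangleq\sum_{i\in E}y_iy_i^\top$. While some $i$ has leverage $y_i^\top M^{-1}y_i>8/q$, halve $a_i$.

**Step 3 (select three bases).** Partition $E$ into three parts, each satisfying $\sum y_iy_i^\top\succeq M/6$. From each part, choose a basis in which every $y_i$ of that part has coordinates in $[-2,2]$. Call these bases $B$, $G$ and $H$. Let

$$J\triangleq\{i\in E\setminus(B\cup G\cup H):a_i=1\}.$$

**Step 4 (anchor the weights).** Write $y_i=\sum_{j\in B}T_{ij}y_j$, so that $T$ changes with the weights. Let $T_G$ and $T_H$ be its square submatrices with rows in $G$ and $H$. Put $\tau\triangleq N^{-8r}$ and start with $L=B$. Call $i\in G\cup H$ *loose* if $a_i<1$ and $|T_{ij}|<\tau$ for all $j\in B\setminus L$. While $L\neq\emptyset$, apply the first rule that is available.

- **(a)** If some $j\in L$ has $a_j=1$, or has $|T_{gj}|\ge\tau$ for a non-loose $g\in G$, remove $j$ from $L$.
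- **(b)** If $H$ has fewer than $|L|$ loose points, exchange a loose point of $G$ with a non-loose point of $H$. Choose the pair so that $|\det T_G\det T_H|$ falls by a factor of at most $r^2$.
- **(c)** Multiply the weights of $L$ and of all loose points by a common factor. Use the largest factor that keeps these weights at most $1$ and keeps $|T_{ij}|\le\tau$ for loose $i$ and $j\in B\setminus L$.

The **anchored mean** is

$$\hat m\triangleq\frac{\sum_{i\in J}u_i+\frac12\sum_{h\in H}a_hu_h}{|J|+\frac12\sum_{h\in H}a_h}.$$

Step 2 is the leverage reweighting of Cohen et al. (2015), a relative of the scatter estimators of Maronna (1976). The bases in Step 3 are barycentric spanners (Awerbuch and Kleinberg, 2008). Step 4 is the main new ingredient. It combines symmetric basis exchange (Brualdi, 1969) with updates resembling those of the Hungarian method (Kuhn, 1955). Its purpose is to tie every weight in $B$ to quantities that can be read from $B\cup G$, without looking at $H$.

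The vector formed by the denominator and numerator of $\hat m$ is the centre of the parallelotope

$$Z\triangleq\Big\{\sum_{i\in J}z_i+\sum_{h\in H}t_ha_hz_h:\ t\in[0,1]^H\Big\}.$$

**Lemma 3.1.** *The procedure is well defined and terminates, with $1\le r\le d$ and $|J|\ge N-K$.*

*For each $r$ there is a set of at most $N^{5r}$ messages, fixed independently of the input. Each message $\mu$ specifies an index set $F_\mu$ and a set $Z_\mu$, which is either empty or an $r$-dimensional parallelotope, and which depends measurably on $(z_i)_{i\in F_\mu}$ alone. For every input and every run of rank $r$, some message satisfies*

$$F_\mu\cap(H\cup J)=\emptyset,\qquad Z\subseteq Z_\mu,\qquad \operatorname{vol}_r(Z)\ge N^{-9r}\operatorname{vol}_r(Z_\mu)>0.$$

The proof is in Appendix A.2.

### 3.2 A Distribution-Free Cramér Bound

**Theorem 3.2.** *Let $u_1,\dots,u_N$ be i.i.d. from any distribution on $\mathbb R^k$, with Cramér transform $I$, and let $N\ge2K$. For every $\epsilon>0$,*

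$$\Pr\big(I(\hat m)>\epsilon\big)\le N^{16d}\Big(\frac{eN}{K}\Big)^{K}e^{-(N-K)\epsilon}.\tag{3}$$

*This holds however the choices in Steps 1–4 are made.*

With $q=2000$, this is the bound in the abstract.

*Proof sketch.* If $I(\hat m)>\epsilon$, convexity shows that at least half of $Z$ corresponds to means with $I>\epsilon$. By Lemma 3.1, those points fill a fraction $N^{-O(d)}$ of some $Z_\mu$. For a fixed message and fixed index sets, $Z_\mu$ is independent of the observations in $H\cup J$. A single Chernoff bound therefore applies to each of its points. We integrate over $Z_\mu$ and sum over the messages and index sets. Appendix A.3 gives the full proof. ∎

### 3.3 Tolerance Level Selection

Choose $N$ with $2K\le N\le n$. Form $N$ disjoint blocks of $b\triangleq\lfloor n/N\rfloor$ observations, and let $\hat m$ be the anchored mean of the block averages of $s$. For any class $\mathcal P$ of distributions on $\Xi$, parametric or not, the **Cramér Ambiguity Set** is

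$$\mathcal C_\epsilon\triangleq\{\mathbb P\in\mathcal P:I_{\mathbb P}(\hat m)\le\epsilon\}.$$

**Corollary 3.3.** *Let $\delta\in(0,1)$, $t=\ln(1/\delta)$ and*

$$\epsilon_n(\delta)\triangleq\frac{t+16d\ln N+K\ln(eN/K)}{b\,(N-K)}.$$

*For every $\mathbb P^\star$, we have $I_{\mathbb P^\star}(\hat m)\le\epsilon_n(\delta)$ with probability at least $1-\delta$. If $n\ge4K$, the following also hold.*

*(i) If $t\le n$, a suitable $N$ gives*

$$\epsilon_n(\delta)\le\frac{t+CK\ln(K+t)}{n}.$$

*For $q=2000$, the right side is at most $(t+C'd\ln(d+t))/n$ with $C'$ absolute.*

*(ii) For either value of $q$, the choice $N=2K$ gives $\epsilon_n(\delta)\le(4t+Cd\ln d)/n$ for all $\delta$. It also gives $\mathbb E\,I_{\mathbb P^\star}(\hat m)\le Cd\ln d/n$.*

The proof is in Appendix A.4.

### 3.4 CAS for the Exponential Family

Now let $\mathcal P$ be an exponential family with statistic $s$. By (2), the parameters in $\mathcal C_\epsilon$ form a convex set. The next lemma places $\mathcal C_\epsilon$ inside a KL ball, even if no member of the family has mean $\hat m$. It is due to Csiszár and Matúš (2008), and Appendix A.5 recalls the argument.

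**Lemma 3.4.** *There is a distribution $\hat{\mathbb Q}$, determined by $\hat m$, such that $d_{\rm KL}(\hat{\mathbb Q}\Vert\mathbb P_\eta)\le I_{\mathbb P_\eta}(\hat m)$ for all $\eta\in\Omega$.*

**Corollary 3.5.** *Let $\mathbb P^\star$ belong to the family and let $\epsilon=\epsilon_n(\delta)$. Let $\mathcal A$ be either $\mathcal C_\epsilon$ or the ball $\{\mathbb P:d_{\rm KL}(\hat{\mathbb Q}\Vert\mathbb P)\le\epsilon\}$. With probability at least $1-\delta$, we have $\mathbb P^\star\in\mathcal A$, so $\mathcal R_{\mathcal A}$ bounds the true risk of every decision.*

*On the same event, if $0\le f_x\le1$ for all $x$, any minimiser $\hat x$ of $\mathcal R_{\mathcal A}(f_x)$ satisfies*

$$\mathbb E_{\mathbb P^\star}f_{\hat x}\le\mathcal R_{\mathcal A}(f_{\hat x})\le\inf_{x\in\mathcal X}\Big\{\mathbb E_{\mathbb P^\star}f_x+4\sqrt{\epsilon\operatorname{Var}_{\mathbb P^\star}f_x}+4\epsilon\Big\}.$$

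The proof is in Appendix A.5. The bound involves no measure of the complexity of $\mathcal X$.

There is also a consequence for BAS. The posterior-expectation BAS becomes non-empty at the tolerance level $\epsilon_{\min}=\inf_{\mathbb Q}\mathbb E_{\eta\sim\Pi}\,d_{\rm KL}(\mathbb Q\Vert\mathbb P_\eta)$, where $\Pi$ is the posterior. Take $\mathbb Q=\hat{\mathbb Q}$ and average Corollary 3.3(ii) over the prior. For every proper prior, conjugate or not, and $n\ge4K$, this gives $\mathbb E\,\epsilon_{\min}\le Cd\ln d/n$ under the prior predictive law.

### 3.5 Optimality

**Proposition 3.6.** *Let $k\ge2$ and $t>0$. Suppose that an estimator $\hat{\mathbb Q}$ and a constant $\epsilon$ satisfy $\Pr(d_{\rm KL}(\hat{\mathbb Q}\Vert\mathbb P^\star)>\epsilon)\le e^{-t}$ for every Gaussian $\mathbb P^\star$ on $\mathbb R^k$ with identity covariance. Then*

$$n\epsilon\ge t+(k/2-1)\ln(2t/k).$$

The coefficient of $t$ in Corollary 3.3(i) therefore cannot be reduced. For $q=2000$, $k\ge3$ and $t\ge k^2$, its second term has the optimal order $k\ln t$.

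The next result shows that finite-sample validity costs nothing in asymptotic conservatism. It adapts the change-of-measure argument of Van Parys et al. (2021) and Sutter et al. (2024). Take $N=n$ and fix $\epsilon$. By (3), the CAS certificate fails with probability at most $e^{-n\epsilon+O(\ln n)}$, uniformly over the family.

**Proposition 3.7.** *Let the family be minimal, and let $\mathbb P^\star=\mathbb P_{\eta^\star}$ with $\eta^\star$ in the interior of $\Omega$. Let $f$ be integrable under every $\mathbb P_\eta$, and let $\epsilon'>\epsilon>0$. Suppose that statistics $R'_n$ satisfy*

$$\limsup_{n\to\infty}\frac1n\ln\mathbb P_\eta^n\big(R'_n<\mathbb E_{\mathbb P_\eta}f\big)\le-\epsilon'\qquad\text{for all }\eta\in\Omega.$$

*Put $S\triangleq\sup\{\mathbb E_{\mathbb P_\eta}f:d_{\rm KL}(\mathbb P^\star\Vert\mathbb P_\eta)<\epsilon'\}$ and fix any $S'<S$. Then, with probability tending to one under $\mathbb P^\star$, both $\mathcal R_{\mathcal C_\epsilon}(f)\le S$ and $R'_n\ge S'$.*

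Both propositions are proved in Appendix A.6.

### 3.6 Computation

For $q=\lceil192\ln(6d)\rceil$, a random partition succeeds in Step 3 with probability at least $1/2$, and success can be checked. On rational inputs, the anchored mean is then computed in expected polynomial time (Appendix B). It needs no access to $A$ or to the base measure. For $q=2000$, the partition exists by the theorem of Marcus et al. (2015), and we make no claim about running time.

For a continuous cost on a compact $\Xi$, the worst-case risk over the KL ball has the single-stage dual of Van Parys et al. (2021):

$$\mathcal R_{\mathcal A}(f_x)=\inf_{\alpha>\max f_x}\Big\{\alpha-e^{-\epsilon}\exp\big(\mathbb E_{\hat{\mathbb Q}}\ln(\alpha-f_x)\big)\Big\}.$$

For costs that are unbounded above, the worst-case risk over the ball is infinite, and $\mathcal C_\epsilon$ should be used instead.

## 4 Discussion

The finite-sample guarantee behind the optimality of KL-based DRO does not require a finite sample space. It holds for any finite-dimensional statistic under any distribution, once the sample mean is replaced by the anchored mean. One tolerance level thus serves all exponential families of a given dimension.

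The result has limitations. At fixed confidence our tolerance level has order $k\ln k/n$, whereas the Gaussian lower bound has order $k/n$. We do not know whether an estimator that uses no model can remove this logarithm. Our constants are explicit but too large for small samples, and we have not tried to optimise them. The worst-case risk over $\mathcal C_\epsilon$ need not be a convex problem. Finally, Corollary 3.3 holds under any misspecification, but a risk certificate requires the class $\mathcal P$ to contain the DGP.

---

# Supplementary Material

Appendix A proves the results of the main text. Appendix B bounds the running time.

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 2.1

(i) Exactly one observation is non-zero with probability $(1-1/n)^{n-1}\ge1/e$. Centring the Gaussian component at that observation and letting $\sigma\to0$ makes the likelihood unbounded. By (2), $I_{\mathbb P^\star}(\bar s)=\infty$.

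(ii) Let $(\mathbb Q,\epsilon)$ be the output on the all-zero sample. Fix $p$, and take $\sigma=1$ and $\mu>0$. Data processing with the event $[\mu,\infty)$ gives

$$d_{\rm KL}(\mathbb P^\star\Vert\mathbb Q)\ge\frac p2\ln\frac1{\mathbb Q([\mu,\infty))}-\ln2.$$

This exceeds $\epsilon$ for large $\mu$. The coverage probability is then at most $1-(1-p)^n$. Let $p\to0$. ∎

### A.2 Proof of Lemma 3.1

We use three published results. In the last two, $y_i\in\mathbb R^r$ satisfy $\sum_iy_iy_i^\top=\mathrm{Id}$ and $\|y_i\|^2\le c$.

- **Base packing** (Edmonds, 1965). A finite spanning family of vectors contains $q$ disjoint bases if and only if, for every subspace $U$, at least $q\operatorname{codim}U$ of the vectors lie outside $U$.
- **Matrix Chernoff bound** (Tropp, 2012). Keep each $y_i$ independently with probability $1/3$. The sum of $y_iy_i^\top$ over the kept vectors has an eigenvalue below $1/6$ with probability at most $re^{-1/(24c)}$.
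- **Partition theorem** (Marcus et al., 2015, Corollary 1.5). There is a partition into three parts, each with $\|\sum y_iy_i^\top\|\le(1/\sqrt3+\sqrt c)^2$.

Both choices of $q$ exceed $400$, so $N\ge800d$.

**Step 1.** Each deletion removes fewer than $q$ points per dimension lost. At most $q(d-r)$ points are therefore deleted. Since $N>qd$ and every $z_i\ne0$, we have $r\ge1$. By base packing, the final $E$ contains $q$ disjoint bases.

**Step 2.** Halving a weight whose leverage is $\ell>8/q$ multiplies $\det M$ by $1-3\ell/4\le e^{-6/q}$. After $\nu$ halvings, one of the $q$ disjoint bases has received at most $\nu/q$ of them. Let $\Delta>0$ be the smallest squared determinant of these bases before weighting, and let $M_0$ be the initial matrix. Then

$$4^{-\nu/q}\Delta\le\det M\le e^{-6\nu/q}\det M_0.\tag{4}$$

Since $\ln4<6$, the step terminates, and $M$ stays invertible.

Just after a weight is halved, its leverage is at least $\ell/4>2/q$. Halving other weights cannot reduce that leverage. The leverages sum to $r$, so at most $qr/2$ weights are below $1$. Once Step 3 is done, it follows that

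$$N-|J|\le q(d-r)+qr/2+3r\le K.$$

**Step 3.** Choose coordinates in which $M=\mathrm{Id}$, so that $\|y_i\|^2\le8/q$. If $q\ge192\ln(6d)$, a uniformly random partition fails with probability at most $3re^{-q/192}\le1/2$. If $q=2000$, the partition theorem gives three parts of norm below $5/12$. Each part then has all eigenvalues at least $1-10/12=1/6$.

A basis of maximal volume in each part has the required coordinates, by Cramer's rule. Let $B'$ be any of the three chosen bases. For a unit vector $v$, Cauchy–Schwarz gives

$$\frac16\le\sum_{i\text{ in the part}}(v^\top y_i)^2\le4rN\sum_{j\in B'}(v^\top y_j)^2.$$

Since $24r\le N$, all singular values of the three bases lie in $[1/N,1]$. At the start of Step 4 we therefore have $|T_{ij}|\le N$ and $|\det T_G\det T_H|\ge N^{-2r}$.

**Step 4.** We show that the following invariants hold, where $\nu\le r$ is the number of exchanges made so far:

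$$0<a_i\le1,\qquad |T_{ij}|\le N\quad(i\in G\cup H\cup J,\ j\in B),\qquad|\det T_G\det T_H|\ge N^{-2r}r^{-2\nu}.\tag{5}$$

Under (5), each determinant has absolute value at most $r!N^r\le N^{2r}$, and their product is at least $N^{-4r}$. Hence

$$|\det T_G|\ge N^{-6r},\qquad|\det T_H|\ge N^{-6r}.\tag{6}$$

If every term in the permutation expansion of one of these determinants had a factor of absolute value below $\tau$, that determinant would be below $N^{2r}\tau=N^{-6r}$ in absolute value. So (5) implies:

> **(M)** In each of $T_G$ and $T_H$, the rows can be matched to the columns through entries of absolute value at least $\tau$.

A loose row must be matched to a column in $L$. Thus each of $G$ and $H$ has at most $|L|$ loose points. If $G$ has fewer, some column in $L$ is matched to a non-loose row of $G$, and rule (a) is available. So whenever (a) is unavailable, $G$ has exactly $|L|$ loose points.

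*Rule (a)* changes no weight and no basis, so it preserves (5).

*Rule (b).* Write $y_g=\sum_{h\in H}X_{gh}y_h$ for $g\in G$, and $y_h=\sum_{g\in G}Y_{hg}y_g$ for $h\in H$. Put $W_{gh}\triangleq X_{gh}Y_{hg}$. Exchanging $g$ and $h$ multiplies $|\det T_G\det T_H|$ by $|W_{gh}|$.

Since $X$ and $Y$ are inverse matrices, every row and column of $W$ sums to $1$. Let $G'$ and $H'$ be the sets of loose points in $G$ and $H$. Summing the rows in $G'$ and subtracting the columns in $H'$ gives

$$\sum_{g\in G',\,h\notin H'}W_{gh}-\sum_{g\notin G',\,h\in H'}W_{gh}=|G'|-|H'|\ge1.$$

Some pair in these two sums therefore has $|W_{gh}|\ge r^{-2}$.

By induction, each earlier exchange was followed by rule (a). As $L\ne\emptyset$, at most $r-1$ exchanges have been made. Exchanging this pair thus preserves (5), and hence (M).

The pair cannot come from the second sum, because $G$ would then have $|L|+1$ loose points, contradicting (M). It therefore comes from the first sum, which shows that rule (b) can be carried out. After any exchange allowed by (b), $G$ has $|L|-1$ loose points, so rule (a) follows.

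*Rule (c).* Here $G$ and $H$ both have exactly $|L|$ loose points, and all the weights to be raised are below $1$. The common factor $\lambda$ is thus finite and greater than $1$.

In each of $T_G$ and $T_H$, exactly $|L|$ rows are multiplied by $\lambda$ and $|L|$ columns are divided by $\lambda$. Both determinants are unchanged. The only entries that grow lie in loose rows and in columns of $B\setminus L$, and they remain at most $\tau$ in absolute value. So (5) is preserved, and non-loose points stay non-loose.

By the maximality of $\lambda$, either a weight in $L$ reaches $1$ or a point stops being loose. Rule (a) or (b) therefore follows.

Consequently, $|L|$ decreases at least once in every three applications of a rule, and Step 4 terminates.

**The messages.** Write $z_i=\sum_{j\in B}\zeta_{ij}z_j$, so that $T_{ij}=a_i\zeta_{ij}/a_j$. The numbers $\zeta_{ij}$ do not depend on the weights.

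Once an index leaves $L$, its weight never changes. A non-loose point stays non-loose and keeps its weight, and if it is in $G$ it stays in $G$. The reason for which $j\in B$ left $L$ therefore still holds at the end. It is one of the following:

1. $a_j=1$.
2. Some $g\in G$ has $a_g=1$ and $|T_{gj}|\in[\tau,N]$. Then $a_j=|\zeta_{gj}|/|T_{gj}|$.
3. Some $g\in G$, and some $j'$ that left $L$ before $j$, have $|T_{gj}|,|T_{gj'}|\in[\tau,N]$. Then $a_j=a_{j'}\,|\zeta_{gj}/\zeta_{gj'}|\,|T_{gj'}/T_{gj}|$.

A message lists $B$ in order of removal. For each $j$, it gives the case, the indices $g$ and $j'$ where needed, and an integer $e_j$. In that order, define

$$\hat a_j\triangleq2^{e_j},\qquad\hat a_j\triangleq2^{e_j}|\zeta_{gj}|,\qquad\hat a_j\triangleq2^{e_j}\hat a_{j'}\,|\zeta_{gj}/\zeta_{gj'}|$$

in the three cases respectively. By induction, we can arrange $a_j\le\hat a_j<2a_j$ with

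$$|e_j|\le\log_2(N/\tau)+2\le9r\log_2N+2.$$

At each of the $r$ positions, there are at most $N$ choices of $j$, at most $1+N+N(r-1)\le N^2$ choices of case and indices, and at most $N^2$ choices of $e_j$. This gives at most $N^{5r}$ messages.

Let $F_\mu$ be the set of indices named in the message $\mu$, and put

$$Z_\mu\triangleq\Big\{\sum_{j\in B}t_j\hat a_jz_j:\ |t_j|\le N^2\Big\}.$$

Set $Z_\mu=\emptyset$ if the listed vectors are dependent, or if some $\hat a_j$ is zero or undefined.

For the message of the actual run, $F_\mu\subseteq B\cup G$, which is disjoint from $H\cup J$. By (5), every point of $Z$ has coordinates of absolute value at most $N^2$ in the basis $(a_jz_j)_{j\in B}$. Since $\hat a_j\ge a_j$, we get $Z\subseteq Z_\mu$. Finally, $\hat a_j<2a_j$ and (6) give

$$\frac{\operatorname{vol}_r(Z)}{\operatorname{vol}_r(Z_\mu)}\ge\frac{|\det T_H|}{(4N^2)^r}\ge N^{-9r}.\qquad∎$$

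### A.3 Proof of Theorem 3.2

Write $\Lambda(\theta)\triangleq\ln\mathbb Ee^{\theta^\top u_1}$. Call a point $(w,S)\in\mathbb R\times\mathbb R^k$ *bad* if $w>0$ and $I(S/w)>\epsilon$. The set of bad points is open and does not depend on the data.

**A fixed message.** Fix a rank $r$, a message $\mu$, and deterministic index sets $H$ and $J$. Assume that $F_\mu$, $H$ and $J$ are pairwise disjoint, that $|H|=r$, and that $|J|\ge N-K$. Define

$$Z_{H,J}\triangleq\Big\{\sum_{i\in J}z_i+\sum_{h\in H}w_hz_h:\ w_h\in[0,1]\Big\}.$$

Let $V_{\mu,H,J}$ be the fraction of the volume of $Z_\mu$ occupied by bad points of $Z_{H,J}$. Set it to zero if $Z_\mu$ is empty.

Fix a bad point $(w,S)$, and choose $\theta$ with $\theta^\top S/w-\Lambda(\theta)>\epsilon$. Put $v_i\triangleq\theta^\top u_i-\Lambda(\theta)$, so that $\mathbb Ee^{v_i}=1$ and $\mathbb Ee^{\max(v_i,0)}\le2$. If $(w,S)\in Z_{H,J}$, then $w\ge N-K$ and

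$$\sum_{i\in J}v_i+\sum_{h\in H}\max(v_h,0)\ge\theta^\top S-w\Lambda(\theta)>(N-K)\epsilon.$$

Markov's inequality gives

$$\Pr\big((w,S)\in Z_{H,J}\big)\le2^re^{-(N-K)\epsilon}.$$

The set $Z_\mu$ is independent of $Z_{H,J}$. Conditioning on $(z_i)_{i\in F_\mu}$ and applying Fubini's theorem yields

$$\mathbb E\,V_{\mu,H,J}\le2^re^{-(N-K)\epsilon}.\tag{7}$$

**The actual run.** Suppose that some run of the procedure has $I(\hat m)>\epsilon$. Then, for some $\theta$, the linear function

$$(w,S)\mapsto\theta^\top S-(\Lambda(\theta)+\epsilon)w$$

is positive at the centre of $Z$. By central symmetry it is positive on at least half of $Z$, and all those points are bad. We also have $Z\subseteq Z_{H,J}$ for the sets $H,J$ of that run, because $a_h\le1$. Lemma 3.1 therefore provides a triple with

$$V_{\mu,H,J}\ge\tfrac12N^{-9r}.$$

**Union bound.** For each $r$, there are at most $N^{5r}$ messages, $N^r$ sets $H$, and $\sum_{j\le K}\binom Nj\le(eN/K)^K$ sets $J$. By (7) and Markov's inequality,

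$$\Pr\big(I(\hat m)>\epsilon\big)\le\sum_{r=1}^d2^{r+1}N^{15r}\Big(\frac{eN}K\Big)^Ke^{-(N-K)\epsilon}.$$

Since $2^{d+2}\le N^d$, this proves (3). ∎

### A.4 Proof of Corollary 3.3

The block averages are i.i.d. with Cramér transform $bI_{\mathbb P^\star}$. Theorem 3.2 therefore gives the coverage statement.

(i) Put $N_0\triangleq\lceil4K+t\rceil$ and $\beta\triangleq1-b(N-K)/n$. If $n\le N_0^2$, take $N=n$, so that $\beta=K/n$. Otherwise take $N=N_0$, so that $\beta\le K/N+N/n\le(K+1)/N_0$.

In both cases $\beta\le1/2$, $\beta t\le K+1$ and $N\le N_0^2$. The numerator of $\epsilon_n(\delta)$ is at most $t+2K\ln N$. Using $1/(1-\beta)\le1+2\beta$,

$$n\epsilon_n(\delta)\le t+2(K+1)+8K\ln N_0.$$

(ii) With $N=2K$ we have $b(N-K)\ge n/4$. The numerator is $t+16d\ln(2K)+K\ln(2e)$, which is at most $t+Cd\ln d$. The estimator does not depend on $\delta$, so integrating the tail bound gives the bound in expectation. ∎

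### A.5 Proofs of Lemma 3.4 and Corollary 3.5

*Lemma 3.4.* Put $\ell(\eta)\triangleq\eta^\top\hat m-A(\eta)$ and $\ell^*\triangleq\sup_\Omega\ell$. If $\ell^*=\infty$, any distribution will do, by (2). Otherwise, for $\lambda\in(0,1)$,

$$-\ln\int p_{\eta'}^{1-\lambda}p_\eta^\lambda=\ell\big((1-\lambda)\eta'+\lambda\eta\big)-(1-\lambda)\ell(\eta')-\lambda\ell(\eta)\le\ell^*-(1-\lambda)\ell(\eta')-\lambda\ell(\eta).$$

Take $\eta_j$ with $\ell(\eta_j)\to\ell^*$. The case $\lambda=1/2$ shows that $\sqrt{p_{\eta_j}}$ is Cauchy in $L^2$. Hence $p_{\eta_j}$ converges in $L^1$ to a density $\hat q$. Passing to the limit with Hölder's inequality gives

$$-\lambda^{-1}\ln\int\hat q^{\,1-\lambda}p_\eta^\lambda\le\ell^*-\ell(\eta)=I_{\mathbb P_\eta}(\hat m).$$

The left side is the Rényi divergence of order $1-\lambda$. It increases to $d_{\rm KL}(\hat{\mathbb Q}\Vert\mathbb P_\eta)$ as $\lambda\downarrow0$. ∎

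*Corollary 3.5.* On the event of Corollary 3.3, $\mathbb P^\star\in\mathcal C_\epsilon$. By Lemma 3.4, $\mathcal C_\epsilon$ lies in the KL ball.

The KL divergence dominates the squared Hellinger distance $\|\sqrt p-\sqrt{\hat q}\|_2^2$. Every $\mathbb P\in\mathcal A$ therefore satisfies $\|\sqrt p-\sqrt{p^\star}\|_2\le2\sqrt\epsilon$, with densities taken against a common dominating measure. For $g=f_x-\mathbb E_{\mathbb P^\star}f_x$,

$$\mathbb E_{\mathbb P}g=\int g\big(\sqrt p-\sqrt{p^\star}\big)^2+2\int g\sqrt{p^\star}\big(\sqrt p-\sqrt{p^\star}\big)\le4\epsilon+4\sqrt{\epsilon\operatorname{Var}_{\mathbb P^\star}f_x}.$$

Take the supremum over $\mathbb P\in\mathcal A$ and use the minimality of $\hat x$. ∎

### A.6 Proofs of Propositions 3.6 and 3.7

*Proposition 3.6.* If $d_{\rm KL}(\hat{\mathbb Q}\Vert\mathcal N(\eta,\mathrm{Id}))\le\epsilon$, the variational formula for KL shows that $\hat{\mathbb Q}$ has a mean within $\sqrt{2\epsilon}$ of $\eta$.

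Give $\eta$ the prior $\mathcal N(0,\sigma^2\mathrm{Id})$. The posterior is Gaussian with covariance $(n+\sigma^{-2})^{-1}\mathrm{Id}$. Among balls of a given radius, the one centred at the posterior mean has the largest posterior mass (Anderson, 1955). Letting $\sigma\to\infty$ and writing $y=n\epsilon$, we obtain

$$e^{-t}\ge\Pr(\chi_k^2>2y)\ge e^{-y}\max\Big\{1,\frac{y^{k/2-1}}{\Gamma(k/2)}\Big\}.$$

The first entry of the maximum gives $y\ge t$. The second, together with $\Gamma(k/2)\le(k/2)^{k/2-1}$, gives the claim. ∎

*Proposition 3.7.* Put $D(\eta)\triangleq d_{\rm KL}(\mathbb P^\star\Vert\mathbb P_\eta)$ and $m^\star\triangleq\mathbb E_{\mathbb P^\star}s$. The function $D$ is convex, continuous near $\eta^\star$, and zero only at $\eta^\star$. Hence $\|\eta-\eta^\star\|\le c^\star(1+D(\eta))$ for some $c^\star<\infty$.

By Theorem 3.2, $I_{\mathbb P^\star}(\hat m)\to0$ in probability. Since $\eta^\star$ is an interior point, this implies $\hat m\to m^\star$ in probability. For $\mathbb P_\eta\in\mathcal C_\epsilon$, taking $\eta'=\eta^\star$ in (2) gives

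$$\epsilon\ge D(\eta)-(\eta-\eta^\star)^\top(\hat m-m^\star)\ge D(\eta)-c^\star(1+D(\eta))\|\hat m-m^\star\|.$$

With probability tending to one, every such $\eta$ therefore has $D(\eta)<\epsilon'$. This proves $\mathcal R_{\mathcal C_\epsilon}(f)\le S$.

For the other claim, choose $\eta$ and $\kappa$ with $D(\eta)<\kappa<\epsilon'$ and $\mathbb E_{\mathbb P_\eta}f>S'$. A change of measure gives

$$\Pr(R'_n<S')\le e^{n\kappa}\,\mathbb P_\eta^n\big(R'_n<\mathbb E_{\mathbb P_\eta}f\big)+\Pr\Big(\sum_{i=1}^n\ln\frac{p_{\eta^\star}}{p_\eta}(\xi_i)>n\kappa\Big).$$

The first term vanishes by assumption, and the second by the law of large numbers. ∎

## B Running Time

Let the input be rational and let $q=\lceil192\ln(6d)\rceil$.

Step 1 makes at most $d$ calls to Edmonds' base-packing algorithm. Each call runs in polynomial time and returns either $q$ disjoint bases or a violating subspace.

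By (4), Step 2 makes at most $q\ln(\det M_0/\Delta)$ halvings. This is polynomial in the input length.

Step 3 needs at most two random partitions in expectation. Each basis is then found by swapping in a vector with a coordinate outside $[-2,2]$ until none remains. Every swap at least doubles the absolute determinant, so there are polynomially many swaps.

Step 4 applies at most $3r$ rules, and an exchange is found by testing at most $r^2$ pairs. It remains to bound the size of the weights. A point raised by rule (c) has also been raised by every earlier application of that rule. Each weight is therefore its initial value times a cumulative factor. Each new cumulative factor is the reciprocal of an initial weight, or is an earlier cumulative factor multiplied by $\tau/|T_{ij}|$, with $T_{ij}$ evaluated at the start of Step 4. All weights thus have polynomial bit length.
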